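\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumptions}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Search}{\operatorname{Search}}

\title{Gradient-free descent at the stochastic subspace rate\\ without smoothness}
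\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kozak, Becker, Doostan and Tenorio proved that stochastic subspace descent minimizes a function on $\R^d$ with $\lambda$-Lipschitz gradient and Polyak-\L ojasiewicz constant $\gamma$ in $\Oh(d(\lambda/\gamma)\log(1/\epsilon))$ scalar queries. We show that a tempered random-direction method attains this complexity with no continuity assumption on the gradient. It suffices that near each point the objective decreases, at a rate comparable to its local Lipschitz constant, along some unknown measurable vector field that does not compress volume quickly. In particular, the bound survives every nonlinear change of variables that distorts lengths and volumes by bounded factors. Both the randomness and the volume condition are needed. On this class every deterministic method requires $e^{\Omega(d)}$ queries, even with derivatives of all orders. If only lengths are controlled, so does every randomized gradient-free method. For arbitrary Lipschitz objectives we also obtain a stronger guarantee than Goldstein stationarity, at the known cost up to logarithms.

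\medskip
\noindent\textbf{Keywords} Randomized methods $\cdot$ gradient-free $\cdot$ non-smooth optimization $\cdot$ Polyak-\L ojasiewicz inequality
\end{abstract}

\section{Introduction}

The problem studied here is
\begin{equation}
\min_{\x\in\R^d} f(\x),
\end{equation}
where a query returns one number, either a value of $f$ or a directional derivative. For this setting Kozak, Becker, Doostan and Tenorio \cite{KBDT} analyzed stochastic subspace descent (SSD),
\begin{equation}\label{eq:ssd}
\x_{k+1}=\x_k-\alpha\mathbf P_k\mathbf P_k^\top\nabla f(\x_k),
\end{equation}
with iid $\mathbf P_k\in\R^{d\times\ell}$ satisfying $\E\,\mathbf P_k\mathbf P_k^\top=\I_d$ and $\mathbf P_k^\top\mathbf P_k=(d/\ell)\I_\ell$. Their Theorem~1 assumes a $\lambda$-Lipschitz gradient and the Polyak-\L ojasiewicz (PL) inequality with constant $\gamma$. It concludes that $f(\x_k)$ tends to the minimum almost surely and in $L^1$. With $\alpha=\ell/(d\lambda)$ the expected error contracts by $1-\ell\gamma/(d\lambda)$ per iteration, so relative error $\epsilon$ costs
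\begin{equation}\label{eq:old}
\Oh\big(d(\lambda/\gamma)\log(1/\epsilon)\big)\quad\text{queries.}
\end{equation}

Smoothness enters this result in one way: it guarantees that a fixed direction points downhill throughout a ball. We replace the fixed direction by a vector field, which may turn arbitrarily fast as long as its divergence is bounded on one side. An algorithm has little hope of locating such a field, and ours does not try. The field only certifies that a random walk biased towards low values meets no bottleneck. This is enough to recover \eqref{eq:old}, with no additional dependence on $d$.

\paragraph{Inverse problems}
Objectives of the form $f=h\circ\Psi$, with $h$ a misfit and $\Psi$ a solution map, are a natural source of examples. For incompressible transport, or Hamiltonian dynamics with Lipschitz forces, $\Psi$ preserves volume and is bi-Lipschitz, but need not be differentiable. Even when $h$ is quadratic, $f$ may then have unbounded curvature of both signs. Our results apply with access to $f$ alone.

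\subsection{Related work}

\paragraph{Stochastic gradient-free methods}
Bounds of the form \eqref{eq:old} are known for Gaussian smoothing on strongly convex functions \cite{NS}, for finite differences along orthogonal directions \cite{KMRTV}, and for the $(1+1)$ evolution strategy \cite{ES}. Acceleration and line searches for \eqref{eq:ssd} have been analyzed on convex functions under matrix smoothness \cite{OPT1,OPT2}. Yue et al.\ \cite{YYFL} replace $d\lambda$ by the trace of the Hessian on quadratics. The sharpest bound we know for non-convex PL functions is due to Akiyama \cite{Aki}. If the Hessian has trace norm at most $H$ everywhere, the two-point Gaussian method contracts by $1-\gamma/(100H)$ per step, up to a finite-difference bias. All these linear rates require a Lipschitz gradient.

\paragraph{Non-smooth optimization}
Fatkhullin, He and Hu \cite{FHH} study functions that are convex in unknown coordinates, assuming that they are also weakly convex or smooth in the given ones. For general Lipschitz functions the standard target is a Goldstein stationary point \cite{ZLJSJ}, which Kornowski and Shamir \cite{KS24} find with a number of function values linear in $d$. Our lower bounds use ideas from this literature: a hidden channel \cite{KS22} and a resisting oracle that prescribes the function near each query \cite{JKLSZ}.

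\paragraph{Sampling methods}
The closest precedent for our hypothesis is the work of Zhang, Liang and Charikar \cite{ZLC}. They bound a restricted Cheeger constant through the divergence of a vector field, and obtain polynomial hitting times for Langevin dynamics on smooth functions and their small perturbations. Our walk is the proximal sampler of Lee, Shen and Tian \cite{LST}, whose entropy decay is studied in \cite{CCSW}. We implement it with the rejection rule of Fan, Yuan and Chen \cite{FYC}, which builds on \cite{GLL}. Summing entropy decrements to find an iterate of small Fisher information follows \cite{BCESZ}.

When $h$ is convex and $\Psi$ preserves volume, the Gibbs measures of $h\circ\Psi$ are Lipschitz images of log-concave measures. Existing sampling theory therefore offers another route to that special case. Our argument is local, needs neither convexity nor global mixing, and loses no factor of $\log d$.

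\subsection{Structure of this document and contributions}

Section \ref{sec:asym} gives a descent lemma without smoothness and the resulting extension of \cite[Theorem 1]{KBDT}. Section \ref{sec:hp} gives a probabilistic rate, and Section \ref{sec:lower} two exponential lower bounds. Our contributions are Lemma \ref{lem:descent}, its consequences and the lower bounds; the walk itself is borrowed as described above. Section \ref{sec:examples} contains examples, and all proofs are in the Appendix.

Vectors and matrices are set in bold, and $\norm{\cdot}$ is the Euclidean norm. We write $f_*=\inf f$ and $f_e=f-f_*$. Constants hidden by $\Oh$ are absolute.

\section{Main results}

Throughout, $f$ is locally Lipschitz, so $\nabla f$ exists almost everywhere.

\begin{definition}[Flow]\label{def:flow}
Let $s,r>0$ and $\theta\ge1$. We say that $f$ has an \emph{$(s,r,\theta)$-flow at $\x$} if on
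\[
\Omega=\{\y:\norm{\y-\x}<r,\ |f(\y)-f(\x)|<sr\}
\]
there is a measurable vector field $\bv$ such that
\[
\norm{\bv}\le1,\qquad \ip{\bv}{\nabla f}\ge s,\qquad \norm{\nabla f}\le\theta s\qquad\text{almost everywhere,}
\]
and $\operatorname{div}\bv\le d/r$. The last condition means that $-\int\ip{\bv}{\nabla\varphi}\le(d/r)\int\varphi$ for every Lipschitz $\varphi\ge0$ with compact support in $\Omega$.
\end{definition}

Thus $f$ decreases along $-\bv$ with slope at least $s$, and this motion compresses volume at rate at most $d/r$. Below, (A1)--(A3) are the hypotheses of \cite[Theorem 1]{KBDT}, and (B1), (B3) are their replacements.

\begin{assumption} Let $0<\gamma\le\lambda$ and $\theta\ge1$.
\begin{itemize}
\item[(A1)] $f$ is differentiable and $\nabla f$ is $\lambda$-Lipschitz.
\item[(A2)] $f$ has a minimizer.
\item[(A3)] $f_e(\x)\le\norm{\nabla f(\x)}^2/(2\gamma)$ for all $\x$.
\item[(B1)] There is a function $s:\R^d\to[0,\infty)$ such that $f$ has an $(s(\x),s(\x)/\lambda,\theta)$-flow at every $\x$ with $s(\x)>0$.
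\item[(B3)] With $s$ as in (B1), $f_e(\x)\le2s(\x)^2/\gamma$ for all $\x$.
\end{itemize}
\end{assumption}

\begin{remark}[The smooth case]\label{rem:smooth}
(A1) and (A3) imply (B1) and (B3) with the same $\lambda,\gamma$ and with $\theta=3$. Take $s(\x)=\norm{\nabla f(\x)}/2$ and the constant field $\bv=\nabla f(\x)/\norm{\nabla f(\x)}$, and note that $\norm{\nabla f(\y)-\nabla f(\x)}\le s(\x)$ on $\Omega$.
\end{remark}

The algorithm is built from a procedure $\Search(\x,s,r,\theta)$ that uses only function values. Its parameters are
\begin{equation}\label{eq:params}
\begin{gathered}
L=2\theta,\qquad \Lambda=\log(128L),\qquad \beta=64d\Lambda,\\
\eta=\frac1{4\sqrt\Lambda},\qquad \sigma=\frac{\eta}{\beta L},\qquad m=\lceil2^{13}\beta L^2/\eta^2\rceil .
\end{gathered}
\end{equation}
Rescale $f$ around $\x$ and add a conic penalty, as in Ekeland's variational principle:
\[
u(\w)=\frac{f(\x+r\w)-f(\x)}{sr},\qquad V(\w)=\bar u(\w)+\frac{\norm{\w}}2 .
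\]
Here $\bar u(\w)$ is the value of $u$ at the projection of $\w$ onto the closed unit ball, clipped to $[-1/4,1/4]$. Draw $\w_0$ uniformly from the ball of radius $1/(64L)$ about $\zero$. For $j=0,\dots,m-1$ perform the following steps, in which every $\z,\z'$ is a fresh $\mathcal N(\zero,\I_d)$ vector.
\begin{enumerate}
\item Set $\y_j=\w_j+\sigma\z$.
\item Draw pairs $(\z,\z')$ until one is accepted, accepting each with probability
\[
\min\{1,\exp(\beta V(\y_j+\sigma\z')-\beta V(\y_j+\sigma\z)-1)\}.
\]
For the accepted pair set $\w_{j+1}=\y_j+\sigma\z$.
\item If $\w_{j+1}$ lies in $S=\{\w:\norm{\w}<1,\ u(\w)\le-1/8\}$, stop and return $\x+r\w_{j+1}$.
\end{enumerate}
If $S$ is not reached, return $\x$. Step 2 favors downhill random directions, as \eqref{eq:ssd} does with $\ell=1$. Step 1 keeps the walk spread out, and $\beta$ acts as an inverse temperature.

The outer recursion guesses the local slope from one directional derivative. With independent $\z_k\sim\mathcal N(\zero,\I_d)$ and $U_k$ uniform on $[0,1]$, set
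\begin{equation}\label{eq:new}
s_k=|\ip{\nabla f(\x_k)}{\z_k}|\,(4\theta)^{-U_k},\qquad
\x_{k+1}=\Search(\x_k,s_k,s_k/\lambda,2\theta),
\end{equation}
with $\x_{k+1}=\x_k$ if $s_k=0$. The method uses $\lambda$ and $\theta$, but not $\gamma$, $f_*$ or the fields.

\subsection{Asymptotic results}\label{sec:asym}

The following lemma takes the place of the quadratic upper bound in the analysis of SSD.

\begin{lemma}[Descent without smoothness]\label{lem:descent}
For every locally Lipschitz $f$, $\Search(\x,s,r,\theta)$ uses in expectation at most $11m+1=\Oh(d\theta^2\log^2(2\theta))$ function values. It returns either $\x$ or a point $\x'$ with
\[
\norm{\x'-\x}<r,\qquad f(\x')\le f(\x)-sr/8 .
\]
If $f$ has an $(s,r,\theta)$-flow at $\x$, the second outcome has probability at least $1/12$.
\end{lemma}

Call $\x$ \emph{regular} if $f$ is differentiable at $\x$ and $\x$ is a Lebesgue point of $\nabla f$. Almost every point is regular, and every point is regular if $f$ is $C^1$.

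\begin{theorem}[Convergence without smoothness]\label{thm:main}
Assume (B1), (A2), (B3), let $\x_0$ be regular, and put $p=1/(48\log_2(4\theta))$. Under recursion \eqref{eq:new}, $f(\x_k)\to f_*$ almost surely and in $L^1$, the iterates converge almost surely to a minimizer, and
\[
\E f_e(\x_k)\le\Big(1-\frac{p\gamma}{64\lambda}\Big)^kf_e(\x_0).
\]
For $0<\epsilon\le1/2$, reaching $\E f_e(\x_k)\le\epsilon f_e(\x_0)$ takes an expected number of queries
\begin{equation}\label{eq:cost}
\Oh\big(d(\lambda/\gamma)\,\theta^2\log^3(2\theta)\,\log(1/\epsilon)\big).
\end{equation}
\end{theorem}

By Remark \ref{rem:smooth}, \eqref{eq:cost} reduces to \eqref{eq:old} on every function covered by \cite[Theorem 1]{KBDT}. The new class is much larger, because flows can be transported by rough changes of variables. Let $\Psi$ be a bijection of $\R^d$ such that, for some $a,c_0>0$,
\begin{equation}\label{eq:psi}
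a\norm{\x-\y}\le\norm{\Psi(\x)-\Psi(\y)}\le Ka\norm{\x-\y},\qquad c_0\le|\det D\Psi|\le Jc_0\ \text{ a.e.}
\end{equation}
We call $K$ the length distortion and $J$ the volume distortion.

\begin{corollary}[Rate of convergence in unknown nonlinear coordinates]\label{cor:coord}
Let $f=h\circ\Psi$ with $\Psi$ as in \eqref{eq:psi}, and let $\kappa=\lambda_h/\gamma_h\ge1$.
\begin{itemize}
\item[(i)] If $h$ satisfies (A1)--(A3) with constants $\lambda_h,\gamma_h$, then Theorem \ref{thm:main} applies with $\theta=3KJ$ and $\lambda/\gamma=KJ\kappa$. The cost is
\[
\Oh\big(d\kappa\,(KJ)^3\log^3(2KJ)\log(1/\epsilon)\big).
\]
\item[(ii)] Let $h$ be convex, possibly non-smooth, with minimizer $\z_*$. Suppose that $h(\z)-h(\z_*)\ge\gamma_h\norm{\z-\z_*}^2/2$ for all $\z$, and $\norm{\nabla h}^2\le2\lambda_h(h-h(\z_*))$ almost everywhere. Then Theorem \ref{thm:main} applies with $\theta=6KJ\sqrt\kappa$ and $\lambda/\gamma=J$. The cost is
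\[
\Oh\big(d\kappa\,K^2J^3\log^3(2KJ\kappa)\log(1/\epsilon)\big).
\]
\end{itemize}
\end{corollary}

No modulus of continuity of $D\Psi$ enters these bounds. For a linear $\Psi$ and a smooth strongly convex $h$, \eqref{eq:old} gives $\Oh(d\kappa K^2\log(1/\epsilon))$. Part (ii) extends this, up to the logarithm, to all volume-preserving maps of length distortion $K$.

Lemma \ref{lem:descent} is also informative when no PL inequality holds.

\begin{theorem}[Non-convex convergence]\label{thm:lip}
Let $f$ be $G$-Lipschitz and bounded below, and fix $0<s\le G$ and $r>0$. From any $\x_0$ iterate $\x_{k+1}=\Search(\x_k,s,r,G/s)$, and choose $i$ uniformly from $\{0,\dots,N-1\}$. With probability at least $1-96f_e(\x_0)/(Nsr)$, $f$ has no $(s,r,G/s)$-flow at $\x_i$.
\end{theorem}

When $f_e(\x_0)\ge sr$, success probability $1/2$ costs $\Oh(dG^2f_e(\x_0)r^{-1}s^{-3}\log^2(2G/s))$ function values. Up to the logarithm, this is the cost in \cite{KS24} of finding a Goldstein $(r,s)$-stationary point, that is, a point such that the closed convex hull of the gradients within distance $r$ contains a vector of norm at most $s$. A point without a flow has this property, since otherwise the direction of the shortest vector in the hull would be a constant flow. Section \ref{sec:examples} shows that the converse fails.

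\subsection{High-probability results}\label{sec:hp}

The next result is the counterpart of \cite[Theorem 4]{KBDT}, without smoothness or convexity.

\begin{theorem}[Probabilistic rate of convergence]\label{thm:hp}
In the setting of Theorem \ref{thm:main},
\[
\Prob\Big(f_e(\x_k)>e^{-pk\gamma/(128\lambda)}f_e(\x_0)\Big)\le e^{-pk/8}.
\]
With probability at least $1-e^{-km/4}$ the first $k$ iterations use at most $24km$ queries, where $m$ is given by \eqref{eq:params} with $2\theta$ in place of $\theta$.
\end{theorem}

\subsection{Lower bounds}\label{sec:lower}

Under (A1), randomness is not needed for \eqref{eq:old}, since the choice $\ell=d$ is gradient descent. In our class it is indispensable, and so is the control of volume. We count the output of a method as one of its queries.

\begin{theorem}[Necessity of randomness and of the volume condition]\label{thm:lower}
There is an absolute constant $K_0$ such that the following hold for $d\ge2$. In both parts $f=\norm{\Psi}^2$, the maps $\Psi$ and $\Psi^{-1}$ are $K_0$-Lipschitz, $f(\zero)=1$ and $f_*=0$.
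\begin{itemize}
\item[(i)] Let a deterministic method make $N\le e^{d/8}-1$ queries, each returning the value and all derivatives of $f$ at a point. For some volume-preserving $C^\infty$ map $\Psi$, every queried point has $f\ge1$.
\item[(ii)] Let a randomized method make $N$ queries for values or one-sided directional derivatives. For some $\Psi$, with probability at least $1-Ne^{-d/4}$ every queried point has $f\ge1$.
\end{itemize}
\end{theorem}

On the functions of part (i), recursion \eqref{eq:new} needs only $\Oh(d\log(1/\epsilon))$ scalar queries. Since one can always take $J=K^d$, part (ii) shows that the powers of $J$ in Corollary \ref{cor:coord} cannot be replaced by $J^{o(1)}$.

\section{Examples}\label{sec:examples}

\subsection{A twisted quadratic}

Let $d\ge2$. Fix a smooth $\phi:[0,\infty)\to[0,1]$ with $|\phi'|\le2$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Let $\Q(t)$ be the rotation by angle $t\vartheta$ in a fixed plane, where $|\vartheta|\le\pi$. The \emph{twist} with center $\bc$ and radius $\varrho$ is
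\begin{equation}\label{eq:twist}
\Theta(\x)=\bc+\Q\big(\phi(\norm{\x-\bc}/\varrho)\big)(\x-\bc).
\end{equation}
It rotates each sphere about $\bc$, so it preserves volume. Its derivative has norm at most $1+2\pi$, and its inverse is the twist with angle $-\vartheta$.

Take $\norm{\bc}=1$, $\varrho<1$, $\vartheta=\pi$ and a plane containing $\bc$, and let $f=\norm{\Theta}^2$. This function satisfies (A1)--(A3). However, $\nabla f(\bc)=-2\bc$ and $\nabla f((1+\varrho)\bc)=2(1+\varrho)\bc$. Hence the Hessian has norm at least $4/\varrho$ somewhere, while the PL constant is at most $2$. The bounds of \cite{KBDT} and \cite{Aki} therefore grow at least like $d/\varrho$ and $1/\varrho$. Corollary \ref{cor:coord} gives $\Oh(d\log(1/\epsilon))$ uniformly in $\varrho$, so the gain can be arbitrarily large even among smooth functions.

The two opposite gradients also make $\bc$ Goldstein $(r,0)$-stationary for every $r>\varrho$. Yet $f$ has a flow at $\bc$ whose parameters are absolute constants. The same is true of the Lipschitz function $\sqrt f$.

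\subsection{Recovery of an initial state}

Let $\Psi$ be the time-$t$ map of $\dot\x=\bb(\x)$, where $\bb$ is $M$-Lipschitz and divergence-free. Gr\"onwall's inequality and Liouville's theorem give \eqref{eq:psi} with $K=e^{2Mt}$ and $J=1$. For bounded $Mt$, the misfit $\norm{\Psi(\x)-\y}^2$ to an observed final state $\y$ is therefore minimized in $\Oh(d\log(1/\epsilon))$ queries, even if $\bb$ is only piecewise linear.

\section{Conclusions}

The linear rate of stochastic subspace descent remains attainable when the Lipschitz gradient is replaced by a one-sided bound on the divergence of some descent field. On the resulting class, random directions are exponentially more efficient than any deterministic use of derivatives.

The results have limitations. They concern the modified recursion \eqref{eq:new}, whose inner walk is sequential. The constants are very large, and we have run no experiments. On smooth functions with Hessians of small trace norm the bound of \cite{Aki} is better, although running both methods side by side secures the better of the two guarantees. We do not know whether the exponent of $K$ in Corollary \ref{cor:coord}(i) can be lowered to $2$, or whether $d$ can be replaced by an effective dimension.

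\appendix
\section{Proofs of main results}

Besides the chain rule and the data-processing inequality for relative entropy, we use four standard facts.
\begin{itemize}
\item[(F1)] If $g$ is $C$-Lipschitz and $\z$ is standard Gaussian, then $\E e^{t(g(\z)-\E g(\z))}\le e^{t^2C^2/2}$.
\item[(F2)] For probability densities $\mu,\nu$ and $\mu$-integrable $g$, $\mathrm{KL}(\mu\,\|\,\nu)\ge\int g\mu-\log\int e^g\nu$.
\item[(F3)] If each of $n$ successive trials succeeds with conditional probability at least $p$, then at most $np/2$ succeed with probability at most $e^{-np/8}$.
\item[(F4)] If $\e$ is uniform on the unit sphere and $\w\ne\zero$, then $\Prob(\ip{\e}{\w}\ge\norm{\w}/\sqrt2)\le e^{-d/4}$ \cite[Lemma 2.2]{Ball}.
\end{itemize}

\subsection*{Lemma \ref{lem:descent}}

For fixed $\y$ put $g(\z)=\beta V(\y+\sigma\z)$ and $D=g(\z')-g(\z)$. Since $D$ is symmetric, a pair is accepted with probability
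\begin{equation}\label{eq:accept}
A=\E\min\{1,e^{D-1}\}\ge1/(2e).
\end{equation}
Each pair costs two values, and Step 3 needs no further evaluation. Including $f(\x)$, the expected cost is at most $4em+1\le11m+1$. The description of the output follows from the definition of $S$.

Now suppose that $f$ has a flow. After rescaling, on $\Omega=\{\w:\norm{\w}<1,\ |u(\w)|<1\}$ we have
\[
\norm{\bv}\le1,\qquad\ip{\bv}{\nabla u}\ge1,\qquad\norm{\nabla u}\le\theta,\qquad\operatorname{div}\bv\le d .
\]
Almost everywhere in the unit ball, $\nabla\bar u$ either vanishes or equals $\nabla u$ at a point of $\Omega$. Hence $\bar u$ is $\theta$-Lipschitz on $\R^d$, and $V$ is $L$-Lipschitz. Also $V(\zero)=0$ and $V(\w)\ge\norm{\w}/2-1/4$. Since $\Lambda>5$, we have $\beta\ge320d$ and $\eta\le1/8$.

Continue the walk for all $m$ steps, ignoring the stopping rule. It suffices to derive a contradiction from
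\begin{equation}\label{eq:contra}
\Prob(\w_j\in S)\le1/12\qquad\text{for } j=1,\dots,m .
\end{equation}
Let $q$ be the density of $\mathcal N(\zero,\sigma^2\I_d)$, and define
\[
\pi=e^{-\beta V},\qquad\tilde\pi=\pi*q,\qquad \pi_\y(\w)=\pi(\w)q(\w-\y)/\tilde\pi(\y).
\]
The function $\pi$ is integrable, and each $\pi_\y$ is a probability density. Let $\mu_j$ and $\nu_j=\mu_j*q$ be the densities of $\w_j$ and $\y_j$.

\paragraph{The rejection step.}
Let $\hat\pi_\y$ be the density of $\w_{j+1}$ given $\y_j=\y$. Given $\z$, the acceptance probability is at most $e^{-g(\z)-1}\E e^{g(\z')}$. Therefore
\[
\frac{\hat\pi_\y}{\pi_\y}\le\frac{\E e^{D-1}}{A}=1+\frac{\E(e^{D-1}-1)_+}{A}.
\]
Bernoulli's inequality gives $(e^b-1)_+\le e^{tb}/t$ for $t\ge1$. Since $g$ is $\eta$-Lipschitz, (F1) gives $\E e^{tD}\le e^{t^2\eta^2}$. Taking $t=1/(2\eta^2)$ shows that $\E(e^{D-1}-1)_+\le2\eta^2e^{-4\Lambda}$. Using \eqref{eq:accept} and $m\le2^{14}\beta L^2/\eta^2$, we obtain
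\begin{equation}\label{eq:zeta}
\hat\pi_\y\le(1+\zeta)\pi_\y,\qquad \zeta:=11\eta^2(128L)^{-4}\le10^{-6},\qquad m\zeta\le\beta/64 .
\end{equation}

\paragraph{The entropy budget.}
Let $\mu_j(\cdot\mid\y)$ be the density of $\w_j$ given $\y_j=\y$, and set
\[
F_j=\int\mu_j\log\frac{\mu_j}{\pi},\qquad R_j=\E\,\mathrm{KL}\big(\mu_j(\cdot\mid\y_j)\,\|\,\pi_{\y_j}\big)\ge0 .
\]
We take relative entropies with respect to $\pi(\w)q(\w-\y)=\tilde\pi(\y)\pi_\y(\w)$. The chain rule for the law of $(\w_j,\y_j)$ gives $F_j=\int\nu_j\log(\nu_j/\tilde\pi)+R_j$. By \eqref{eq:zeta}, the law of $(\w_{j+1},\y_j)$ has relative entropy at most $\int\nu_j\log(\nu_j/\tilde\pi)+\zeta$. Passing to its first marginal yields
\begin{equation}\label{eq:decrement}
F_{j+1}\le F_j-R_j+\zeta .
\end{equation}
If $\omega_d$ is the volume of the unit ball, the choice of $\w_0$ gives
\[
F_0\le\beta/64+d\log(64L)-\log\omega_d .
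\]
Each $\w_j$ has a finite mean, because $\hat\pi_\y\le2e\,q(\cdot-\y)$. Moreover $\int e^{-2dV}\le e^{d/2}\omega_d\,d!/d^d\le e^{d/2}\omega_d$. Non-negativity of the relative entropy of $\mu_j$ with respect to the normalization of $e^{-2dV}$ gives
\[
F_j\ge(\beta-2d)\,\E V(\w_j)-d/2-\log\omega_d .
\]
In particular all the quantities above are finite. Summing \eqref{eq:decrement}, and using \eqref{eq:zeta} and $d\log(64L)+d/2\le d\Lambda=\beta/64$, we find
\[
(\beta-2d)\,\E V(\w_j)+\sum_{i<j}R_i\le3\beta/64\qquad(j\le m).
\]
Since $R_i\ge0$ and $V\ge-1/4$, it follows that
\begin{equation}\label{eq:budget}
\E V(\w_j)\le1/16\quad(j\le m),\qquad\qquad\sum_{j<m}R_j<\beta/2 .
\end{equation}

\paragraph{From $R_j$ to a gradient bound.}
Let $\w\sim\pi_\y$, let $\e$ be a unit vector, and put $\xi=\ip{\e}{\w-\y}/\sigma$. Integration by parts gives
\[
\E\xi^2=1-\beta\sigma\,\E[\xi\ip{\e}{\nabla V(\w)}]\le1+\eta\sqrt{\E\xi^2}.
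\]
Hence $\E\xi^2\le(1+\eta)^2\le2$, so every $\pi_\y$ has covariance at most $2\sigma^2\I_d$. (Bounds of this kind appear in \cite{BP}.) Tilting $\pi_\y$ by $e^{\ip{\bb}{\w}}$ produces $\pi_{\y+\sigma^2\bb}$. The logarithmic moment generating function of $\pi_\y$ thus has Hessian at most $2\sigma^2\I_d$ everywhere, and
\[
\log\E e^{\ip{\bb}{\w-\E\w}}\le\sigma^2\norm{\bb}^2 .
\]
Fix $j<m$ and put $\rho=\nu_j/\tilde\pi$. Differentiating the two convolutions shows that the mean of $\mu_j(\cdot\mid\y)$ minus the mean of $\pi_\y$ is $\sigma^2\nabla\log\rho(\y)$. Apply (F2) to $\ip{\bb}{\cdot}$ with $\bb=\nabla\log\rho(\y)/2$, and average over $\y$. This gives
\[
R_j\ge\frac{\sigma^2}4\int\norm{\nabla\log\rho}^2\,\nu_j .
\]
The functions $\nu_j$ and $\nabla\nu_j$ are bounded and $\log\tilde\pi$ is Lipschitz, so $\rho$ and $\nabla\rho$ grow at most exponentially. Hence $H=\rho*q$ is smooth, with $\nabla H=(\nabla\rho)*q$. By Fubini's theorem and the Cauchy-Schwarz inequality,
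\begin{equation}\label{eq:gradH}
\int\pi\norm{\nabla H}\le\int\tilde\pi\norm{\nabla\rho}=\int\norm{\nabla\log\rho}\,\nu_j\le\frac{2\sqrt{R_j}}{\sigma}.
\end{equation}
Note that $\pi H=\int\pi_\y\,\nu_j(\y)\,d\y$ is a probability density, and $\mu_{j+1}\le(1+\zeta)\pi H$ by \eqref{eq:zeta}.

\paragraph{Testing against the flow.}
Put $\delta=1/(e^{\beta/32}-1)$. Since $e^{\beta/32}\ge(128L)^2$, we have $L\delta\le10^{-4}$. For $t\ge-1/4$ define
\[
\chi(t)=\min\{1,\delta(e^{\beta(t+1/4)/4}-1)\},\qquad\text{and let}\qquad\psi=\tfrac13(1-8V)_+\,\chi(\bar u).
\]
Then $\chi(-1/4)=0$, $\chi=1$ on $[-1/8,\infty)$, and $0\le\chi'\le\beta(\chi+\delta)/4$. The function $\psi$ is Lipschitz with values in $[0,1]$. Where $\psi>0$ we have $\norm{\w}<3/4$ and $-1/4<\bar u=u<1/8$, so $\psi$ has compact support in $\Omega$. The divergence condition with $\varphi=\psi\pi H$ gives
\begin{equation}\label{eq:test}
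\int\pi H\,\big[\beta\psi\ip{\bv}{\nabla V}-\ip{\bv}{\nabla\psi}-d\psi\big]\le\int\psi\pi\ip{\bv}{\nabla H}\le\int\pi\norm{\nabla H}.
\end{equation}
Almost everywhere on $\{\psi>0\}$, the quantity $b=\ip{\bv}{\nabla V}$ satisfies $1/2\le b\le L$ and $0\le\ip{\bv}{\nabla u}\le b+1/2\le2b$. Hence
\[
\ip{\bv}{\nabla\psi}=-\tfrac83b\,\chi(u)+\tfrac13(1-8V)\chi'(u)\ip{\bv}{\nabla u}\le\tfrac12\beta b(\psi+\delta).
\]
The bracket in \eqref{eq:test} is therefore at least
\[
(\beta/4-d)\psi-\beta L\delta/2\ge\beta(\psi/5-10^{-4}).
\]
This bound also holds almost everywhere on $\{\psi=0\}$, where the bracket vanishes.

Outside $S$ we have $\psi=\frac13(1-8V)_+$. By \eqref{eq:budget} and \eqref{eq:contra},
\[
(1+\zeta)\int\psi\pi H\ge\E\psi(\w_{j+1})\ge\tfrac13\big(1-8\E V(\w_{j+1})\big)-\Prob(\w_{j+1}\in S)\ge\tfrac1{12}.
\]
Combining this with \eqref{eq:gradH} and \eqref{eq:test} gives
\[
\frac{2\sqrt{R_j}}\sigma\ge\beta\Big(\frac1{60(1+\zeta)}-10^{-4}\Big)\ge\frac\beta{64}.
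\]
Thus $R_j\ge2^{-14}\eta^2/L^2$ for every $j<m$. By the choice of $m$ we get $\sum_{j<m}R_j\ge\beta/2$, contradicting \eqref{eq:budget}. \qed

\subsection*{Theorem \ref{thm:main}}

Given its inputs, $\Search$ returns its starting point or one of finitely many points, each of which has a density. By induction, every $\x_k$ is almost surely regular.

Condition on the past, suppose $f_e(\x_k)>0$, and write $s=s(\x_k)$, which is positive by (B3). Definition \ref{def:flow} gives $s\le\norm{\nabla f}\le\theta s$ almost everywhere near $\x_k$. The same bounds hold at the Lebesgue point $\x_k$. A standard normal variable has absolute value in $[1,2]$ with probability greater than $1/4$. Hence, with probability at least $1/4$,
\[
s\le|\ip{\nabla f(\x_k)}{\z_k}|\le2\theta s .
\]
Given such a $\z_k$, the variable $\log s_k$ is uniform on an interval of length $\log(4\theta)$ containing $[\log(s/2),\log s]$. So $s/2\le s_k\le s$ with probability at least $1/(4\log_2(4\theta))$.

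In that case the flow in (B1) restricts to an $(s_k,s_k/\lambda,2\theta)$-flow. By Lemma \ref{lem:descent} and (B3), with conditional probability at least $p$,
\begin{equation}\label{eq:good}
f_e(\x_{k+1})\le f_e(\x_k)-\frac{s^2}{32\lambda}\le\Big(1-\frac{\gamma}{64\lambda}\Big)f_e(\x_k).
\end{equation}
The error never increases, and a minimizer is never left. Taking expectations gives the stated rate and convergence in $L^1$. Monotonicity then gives almost sure convergence.

Whenever the iterate moves, $\norm{\x_{k+1}-\x_k}^2\le s_k^2/\lambda^2\le8f_e(\x_k)/\lambda$. Therefore
\[
\E\sum_k\norm{\x_{k+1}-\x_k}\le\sum_k\sqrt{8\E f_e(\x_k)/\lambda}<\infty .
\]
The iterates thus converge almost surely, and the limit is a minimizer by continuity. Finally, $\lceil64\lambda\log(1/\epsilon)/(p\gamma)\rceil$ iterations suffice for accuracy $\epsilon$. Each has expected cost $\Oh(d\theta^2\log^2(2\theta))$, which gives \eqref{eq:cost}. \qed

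\subsection*{Corollary \ref{cor:coord}$(i)$}

For a smooth vector field $\bb$ on $\R^d$, define its Piola transform
\[
\bv=\frac{a|\det D\Psi|}{Jc_0}\,(D\Psi)^{-1}(\bb\circ\Psi).
\]
Bi-Lipschitz maps preserve null sets, so the chain rule holds almost everywhere. Hence $\norm{\bv}\le\norm{\bb\circ\Psi}$ and $\norm{\nabla f}\le Ka\norm{\nabla h\circ\Psi}$. Also $\ip{\bv}{\nabla f}\ge(a/J)\ip{\bb}{\nabla h}\circ\Psi$ wherever the right side is non-negative. For Lipschitz $\varphi$ of compact support, change variables, integrate by parts and change back to get
\begin{equation}\label{eq:piola}
-\int\ip{\bv}{\nabla\varphi}=-\frac a{Jc_0}\int\ip{\bb}{\nabla(\varphi\circ\Psi^{-1})}=\frac a{Jc_0}\int\varphi\,|\det D\Psi|\,(\operatorname{div}\bb)\circ\Psi .
\end{equation}

Let $G=\norm{\nabla h(\Psi(\x))}$ and $s(\x)=aG/(2J)$. If $G>0$, take the constant field $\bb=\nabla h(\Psi(\x))/G$, so that $\operatorname{div}\bv=0$ by \eqref{eq:piola}. Within distance $r=G/(2Ka\lambda_h)$ of $\x$, the vector $\nabla h\circ\Psi$ differs from $G\bb$ by at most $G/2$. There $\ip{\bv}{\nabla f}\ge s(\x)$ and $\norm{\nabla f}\le3KJs(\x)$. This is (B1) with $\lambda=Ka^2\lambda_h/J$ and $\theta=3KJ$. The inequality $G^2\ge2\gamma_hf_e(\x)$ is (B3) with $\gamma=a^2\gamma_h/J^2$. \qed

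\subsection*{Corollary \ref{cor:coord}$(ii)$}

Set $s=0$ at the minimizer. If $\Delta=f_e(\x)>0$, put
\[
R=\sqrt{3\Delta/\gamma_h},\qquad\bb(\z)=(\z-\z_*)/R,\qquad s(\x)=\frac{a\Delta}{2JR},\qquad r=\frac Ra .
\]
Since $s(\x)r\le\Delta/2$, we have $\Delta/2<h-h(\z_*)<3\Delta/2$ on $\Psi(\Omega)$. On this set quadratic growth gives $\norm{\bb}\le1$, convexity gives $\ip{\bb}{\nabla h}\ge\Delta/(2R)$, and $\norm{\nabla h}\le\sqrt{3\lambda_h\Delta}$.

The transform $\bv$ from part (i) thus satisfies $\norm{\bv}\le1$ and $\ip{\bv}{\nabla f}\ge s(\x)$ on $\Omega$, and $\norm{\nabla f}\le6KJ\sqrt\kappa\,s(\x)$ there. By \eqref{eq:piola}, $\operatorname{div}\bv\le ad/R=d/r$. Hence (B1) and (B3) hold with $\lambda=a^2\gamma_h/(6J)$ and $\gamma=a^2\gamma_h/(6J^2)$. \qed

\subsection*{Theorem \ref{thm:lip}}

Let $B$ be the Borel set of points from which $\Search$ moves with probability at least $1/12$. By Lemma \ref{lem:descent}, $B$ contains every point with an $(s,r,G/s)$-flow. Each move lowers $f$ by at least $sr/8$, so $(sr/96)\sum_{k<N}\Prob(\x_k\in B)\le f_e(\x_0)$. Divide by $Nsr/96$. \qed

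\subsection*{Theorem \ref{thm:hp}}

By \eqref{eq:good}, each iteration multiplies the error by at most $1-\gamma/(64\lambda)$ with conditional probability at least $p$. No iteration increases it, so the first claim follows from (F3).

The first $k$ iterations need at most $km$ accepted pairs. By \eqref{eq:accept} and (F3), $11km$ trials supply them with probability at least $1-e^{-km/4}$. Each trial costs two queries and each iteration two more, for a total of at most $24km$. \qed

\subsection*{Theorem \ref{thm:lower}$(i)$}

Answer a query at $\x$ with the value and derivatives at $\x$ of the quadratic
\begin{equation}\label{eq:decoy}
\y\mapsto\big\lVert\y-\x+\sqrt{1+\norm{\x}^2}\,\e_1\big\rVert^2,
\end{equation}
where $\e_1$ is the first standard basis vector. Let $\x_0=\zero,\x_1,\dots,\x_n$, with $n\le N$, be the distinct points among the origin and the resulting queries. We construct $\Psi$ consistent with all the answers.

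There are fewer than $e^{d/4}$ ordered pairs of distinct points. By (F4), some unit vector $\e$ satisfies $|\ip{\e}{\x_i-\x_j}|<\norm{\x_i-\x_j}/\sqrt2$ for all $i\ne j$. Writing $\x_i=t_i\e+\w_i$ with $\w_i\perp\e$, this says $|t_i-t_j|<\norm{\w_i-\w_j}$. The numbers $b_i=\sqrt{1+t_i^2}-t_i$ therefore satisfy $|b_i-b_j|\le2\norm{\w_i-\w_j}$.

For small $\varrho$, the balls of radius $2\varrho$ about the $\w_i$ in $\e^\perp$ are disjoint, and the function equal to $b_i$ on the $i$th ball is $3$-Lipschitz. Extend it to $\e^\perp$ with the same constant and mollify at radius $\varrho$. This gives a smooth $3$-Lipschitz $g$ that equals $b_i$ near $\w_i$. The shear
\[
\Sigma(t\e+\w)=(t+g(\w))\e+\w
\]
preserves volume, and both it and its inverse are $4$-Lipschitz. It is a translation near each $\x_i$, and $\norm{\Sigma(\x_i)}^2=1+\norm{\x_i}^2$.

Let $\Theta$ consist of disjoint twists \eqref{eq:twist} of radius $\varrho$ about the $\x_i$, chosen so that $\Q_i(1)\e_1=\Sigma(\x_i)/\norm{\Sigma(\x_i)}$. The map $\Psi=\Sigma\circ\Theta$ is smooth and preserves volume, and $\Psi$ and $\Psi^{-1}$ are $30$-Lipschitz. Near $\x_i$,
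\[
\Psi(\y)=\Sigma(\x_i)+\Q_i(1)(\y-\x_i)=\Q_i(1)\big(\y-\x_i+\sqrt{1+\norm{\x_i}^2}\,\e_1\big).
\]
Thus $f=\norm{\Psi}^2$ agrees with \eqref{eq:decoy} near each query. The method makes the same queries when run on $f$, and $f(\x_i)=1+\norm{\x_i}^2\ge1$. \qed

\subsection*{Theorem \ref{thm:lower}$(ii)$}

For a unit vector $\e$ let $C=\{\x:\ip{\e}{\x}\ge\norm{\x}/\sqrt2\}$. We construct $\Psi=\Psi_2\circ\Psi_1$ such that $\norm{\Psi(\x)}=1+\norm{\x}$ at the origin and outside $C$.

The map $\Psi_1$ preserves the norm of $\x$ and the direction of its component orthogonal to $\e$. It replaces the angle $\vartheta$ between $\x$ and $\e$ by $3\vartheta$ if $\vartheta\le\pi/4$, and by $\pi-(\pi-\vartheta)/3$ otherwise. Since $1\le\sin(3t)/\sin t\le3$ for $0<t\le\pi/4$, the singular values of its derivative lie in $[1/3,3]$. So $\Psi_1$ and its inverse are $3$-Lipschitz. It maps the complement of $C$ into $-C$.

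Next put $\bc=\sqrt2\,\e$ and
\[
g(\z)=\max\Big\{\norm{\z-\bc}/\sqrt2,\ \ 1+\max_{\bb\in-C,\ \norm{\bb}=1}\ip{\bb}{\z}\Big\}.
\]
This function is convex and $1$-Lipschitz, vanishes at $\bc$, and equals $1+\norm{\z}$ on $-C$. Along every ray from $\bc$ it increases at a rate between $1/\sqrt2$ and $1$. Hence $\Psi_2(\bc+t\w)=g(\bc+t\w)\w$, for $t\ge0$ and $\norm{\w}=1$, defines a bijection with $\norm{\Psi_2}=g$.

To see that $\Psi_2$ is bi-Lipschitz, take $0\le t\le t'$ and unit vectors $\w,\w'$. Put $\tau=t\norm{\w-\w'}$, $b=g(\bc+t\w)$ and $b'=g(\bc+t'\w')$. Up to absolute constants, the distance between the two points is $t'-t+\tau$. Since $t/\sqrt2\le\min\{b,b'\}\le t$, the distance between their images is likewise $|b'-b|+\tau$. These two quantities are comparable, because
\[
(t'-t)/\sqrt2-\tau\le b'-b\le t'-t+\tau .
\]

Now draw $\e$ uniformly, independently of the method, and run the method on $(1+\norm{\x})^2$. A query at $\x\ne\zero$ has the same answer for $f=\norm{\Psi}^2$ unless $\x\in C$. A query at $\zero$ has the same answer unless it asks for a derivative in a non-zero direction belonging to $C$. By (F4), with probability at least $1-Ne^{-d/4}$ none of these exceptions occurs. On that event the run on $f$ is identical, and every queried point has $f\ge1$. The same probability bound then holds for some fixed $\e$. \qed

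\end{document}
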